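# On the Universality of Ordinal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-weighted tree realizes an order on the pairs of its leaves if its path lengths are sorted in that order. Shah and Farach-Colton showed that it is NP-hard to decide whether a total order or a triangle order has a realization. We ask what the set of all realizations looks like. For instance, can one realization always be deformed into another without disturbing the order?

We prove a universality theorem for total and triangle orders without ties. It implies that the space of realizations can have the homotopy type of any finite simplicial complex, even when the midpath tree has maximum degree four. At that degree, deciding whether the space is nonempty is NP-complete, deciding whether it is connected is PSPACE-complete, and whether it is simply connected is undecidable. We also show that the space has at most $\prod_v(\deg v-2)!$ components, where $v$ ranges over the internal vertices of the midpath tree. This bound is attained for any prescribed degrees, if extra vertices of degree three are allowed.

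## 1 Introduction

Hierarchical clusterings and phylogenies are often computed from measurements whose ranking deserves more trust than their values. Ordinal clustering therefore asks for an edge-weighted tree whose leaf-to-leaf distances are ranked in a prescribed way. A *total order* prescribes every comparison of two distances. A *triangle order* prescribes the comparisons of distances that share an endpoint.

For unweighted trees, polynomial algorithms were given by Kannan and Warnow [2] for triangle orders and by Kearney, Hayward and Meijer [3] for total orders. A central tool is the *midpath tree*, which is computed from the order and is a contraction of every realization. The midpath tree conjecture asserted that a realizable order can be realized on this tree. Shah and Farach-Colton disproved it [4] and showed that both weighted problems are NP-hard [1], using midpath trees of unbounded degree. Babson [5] gave another hardness proof for triangle orders.

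These results concern the existence of a realization. Someone who has found one will also want to know how different the others can be. If the midpath tree conjecture were true, the realizations of an order would form a contractible space, in which any two differ only by a continuous adjustment of edge lengths. We ask how much of this weaker statement survives the failure of the conjecture.

Our answer is a universality theorem. Call an edge of a realization *hidden* if it is missing from the midpath tree. Take any tree, and any integer linear forms in the leaf distances that vanish on all its weightings. We construct a total order without ties whose only effect on the hidden edges is to make these forms positive. Its triangle order has exactly the same effect.

It follows that the realizations can form a space of any finite homotopy type, and that deciding whether this space is connected is PSPACE-complete. Both statements hold for midpath trees of maximum degree four, whereas at maximum degree three the space is convex. If one vertex of larger degree is allowed, the trees induced on a chosen set of points can form any nonempty family closed under expansion. The midpath tree does limit the number of components, and we find the sharp limit. With $k$ vertices of degree four and none of larger degree it is $2^k$, although there are $3^k$ binary expansions.

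The main theorem is a piecewise linear counterpart of Mnëv's universality theorem [6]. Its proof borrows two devices from [1, 4]: cycles of comparisons in which leaf lengths cancel, and dummy leaves that place midpoints. The new work is to encode an arbitrary form while ensuring that the other comparisons, all of which a total order must decide, impose nothing further on the hidden edges. Disconnected sets of equally good unrooted trees are known to arise from incomplete data [7]. Here the order is completely specified.

Section 2 fixes notation. Section 3 builds the gadget, and Section 4 proves the universality theorem. Section 5 draws its consequences, and Section 6 counts components. Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Realization Spaces

Trees have at least three leaves, which are labelled, and no vertices of degree two. Edge weights are positive. The *split* of an edge is the bipartition of the leaves obtained by deleting it. We identify a weighted tree with its leaf metric $d$. The weight of each split, taken as zero when the split is absent, is a continuous function of $d$ (see [8]).

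**All orders in this paper are without ties.** For a total or triangle order $\sigma$, the *realization space* $\mathcal R(\sigma)$ is the set of tree metrics satisfying every comparison of $\sigma$. The triangle order contained in a total order $\tau$ is denoted by $\Delta(\tau)$.

### 2.2 Midpath Trees

The *bisector* of points $x,y$ is the bipartition that puts $x$ with the points nearer to $x$, and $y$ with the points nearer to $y$. It depends only on the triangle order. The *midpath tree*, if it exists, is the tree whose internal splits are exactly the bisectors with at least two points on each side. A tree $T'$ is an *expansion* of $T$ if $T$ arises by contracting some, possibly no, internal edges of $T'$. The first part of the following lemma is from [3].

**Lemma 1.** *Every realization is a weighted expansion of the midpath tree. If some realization is a weighting of the midpath tree itself, then $\mathcal R(\sigma)$ is contractible.*

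*Proof.* In a realization the midpoint of $x,y$ is not a vertex, since a leaf in a third branch would give a tie. So it lies inside an edge, whose split is the bisector. If $d_0$ is a realization on the midpath tree, the segment from $d_0$ to any realization consists of realizations. □

### 2.3 Hidden Edges and Balanced Forms

Let $B$ be a tree with leaf set $X$. We write a weighted expansion of $B$ as $(h,w)$. Here $w$ lists the weights of the edges of $B$, and $h$ lists the weights of all other splits, with zero for the absent ones. Let $\mathcal H(B)$ be the set of possible vectors $h$. Leaf distances are linear in $(h,w)$.

A *decoration* of $B$ is a tree $T$ obtained by repeatedly attaching a new leaf at an interior point of an edge. The new internal vertices have degree three. Hence the expansions of $T$ correspond to those of $B$, and we identify $\mathcal H(T)$ with $\mathcal H(B)$. Restricting a weighted expansion of $T$ to $X$ preserves $h$.

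**Definition 1.** A form $F=\sum c_{PQ}\,d(P,Q)$ on $X$, with integer coefficients, is *balanced* if it vanishes on every weighting of $B$. Its size is $\|F\|=\sum|c_{PQ}|$.

The value of a balanced form at $(h,w)$ depends only on $h$, and we write it as $F(h)$.

For examples, put $[PQ|RS]=d(P,Q)+d(R,S)$. If the subtree on these four leaves has an internal edge of length $\ell$ separating $P,Q$ from $R,S$, we say that the tree *displays* $PQ|RS$. In that case
$$[PR|QS]=[PS|QR]=[PQ|RS]+2\ell. \tag{1}$$
If the subtree is a star, the three sums are equal. Their differences are therefore balanced whenever the four leaves lie in different branches at one vertex of $B$.

### 2.4 Generic Parameters

Given finitely many rational affine functions on an open rational box, call a point *generic* if only the identically zero functions vanish there. Such a point can be found in polynomial time. Fix the coordinates one by one, each from a grid with more values than there are functions. A nonzero function becomes identically zero for at most one grid value.

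## 3 A Gadget for Balanced Forms

Fix a tree $B$ and nonzero balanced forms $F_1,\dots,F_m$. We build a weighted decoration of $B$ in which only a few specified distances are equal. Breaking these ties will impose the inequalities $F_i>0$.

### 3.1 Steps and Couples

**Lemma 2.** *For every nonzero balanced form $F$ there is a cyclic sequence $P_1,\dots,P_N$ of leaves, with consecutive terms distinct, $N$ even and $6\le N=O(\|F\|)$, such that*
$$F=\sum_{j\text{ even}}\big(d(P_{j-1},P_j)-d(P_j,P_{j+1})\big).$$

*Proof.* Join $P$ and $Q$ by $|c_{PQ}|$ edges, red if $c_{PQ}>0$ and blue otherwise. Since $F$ does not depend on the pendant edge at $P$, the red and blue degrees at $P$ agree. So the edges decompose into closed alternating walks, each of which we start with a red edge.

Walks with the same start can be concatenated. To join walks starting at $P\ne P'$, choose a third leaf $Q$ and follow the first walk, then $P,Q,P'$, then the second walk, then $P',Q,P$. The added terms cancel. Finally, lengthen the walk by detours $P,Q,P$ if necessary. □

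Let $O$ be a new leaf. From the sequence of Lemma 2 we form a *cycle* of $3N$ directed *steps*
$$c_1,p_1,q_1,\ c_2,p_2,q_2,\ \dots,\ c_N,p_N,q_N,$$
where
$$c_j:P_{j-1}\to P_j,\qquad p_j:P_j\to O,\qquad q_j:O\to P_j.$$
The step after $e$ is denoted by $e+1$. We partition the steps into *couples*, each with a *home*:

- $\{c_j,c_{j+1}\}$ for even $j$, with home $P_j$;
- $\{p_j,q_{j+1}\}$ for every $j$, with home $O$.

One step of each couple enters its home, and the other leaves it. The two steps are at least three positions apart in the cycle.

A *boundary* of a set of steps is a place between two consecutive steps of which exactly one is in the set. The detours through $O$ are there to secure the following property.

**Lemma 3.** *A union of couples with at most four boundaries is empty, the whole cycle, one couple, or the complement of one couple.*

*Proof.* Let $J$ be such a union. Put $a_j=1$ if $\{p_j,q_{j+1}\}\subseteq J$, and $a_j=0$ otherwise. If $a_{j-1}\ne a_j$, there is a boundary between $p_j$ and $q_j$. If $a_{j-1}\ne a_{j+1}$, there is one between $q_j$ and $p_{j+1}$. Thus
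$$\#\{j:a_{j-1}\ne a_j\}+\#\{j:a_{j-1}\ne a_{j+1}\}\le4.$$

The first count is even. If it is four, the second is zero, so the sequence alternates and the first count is $N\ge6$, a contradiction. If it is two and both runs have length at least two, the second count is four, again a contradiction. After complementing $J$ if necessary, at most one $a_j$ is therefore nonzero.

If none is, $J$ consists of steps $c_j$. Each contributes two boundaries, so $J$ is empty or one couple. If only $a_j$ is nonzero, then $J$ has two arcs, contained in $\{c_j,p_j\}$ and $\{q_{j+1},c_{j+2}\}$. As $c_j$ and $c_{j+2}$ are not coupled, $J=\{p_j,q_{j+1}\}$. □

### 3.2 The Tree

Attach $O$ to an edge of $B$ and give every edge length one. Call the leaves of this tree *terminals* and their pendant edges *rays*. For each form $F_i$, take its own cycle of steps and attach the following leaves, all at distinct points.

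- For each step $e:P\to Q$, attach a *relay* $x_e$ in the outer half of the ray of $P$.
- For each couple $\kappa$, attach a *witness* $z_\kappa$ in the inner half of the ray of its home. The attachment point $u_\kappa$ is the *gate* of $\kappa$.

Call the resulting tree $T_1$. For a step $e\in\kappa$, define
$$s_e=d(u_\kappa,x_e)-d(u_\kappa,x_{e+1}).$$

**Lemma 4.** *The following identities hold in every weighted expansion of every decoration of $T_1$. If $\kappa=\{e,f\}$ and $z$ is a leaf in the branch at $u_\kappa$ containing $z_\kappa$, then*
$$d(z,x_e)-d(z,x_{e+1})=s_e, \tag{2}$$
$$d(x_e,x_f)-d(x_{e+1},x_{f+1})=s_e+s_f. \tag{3}$$
*Moreover, summing over the cycle of $F_i$,*
$$\sum_e s_e=F_i. \tag{4}$$

*Proof.* Let $e$ be the entering step. Of the three branches at $u_\kappa$, one contains $z$, one contains $x_{e+1},x_f$, and one contains $x_e,x_{f+1}$. This gives (2) for both steps, and also (3).

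If a relay $x$ is on the ray of $P$, then $d(u,x)-d(u,P)$ is the same for all gates $u$, because no gate lies beyond the attachment point of $x$. Each relay occurs in $\sum s_e$ once with each sign, so we may replace every relay by its terminal. A couple with steps $P\to Q$ and $Q\to P'$ then contributes
$$d(u_\kappa,P)-d(u_\kappa,P')=d(Q,P)-d(Q,P').$$
The contributions with home $O$ telescope to zero. The others add up to $F_i$ by Lemma 2. □

A *tie* of a weighted tree is an equality between the distances of two different pairs of leaves. If every $s_e$ is zero, the two distances on the left of (2) are tied, as are those on the left of (3). We call these the *planned* ties.

No pair of leaves occurs in two planned ties. For (2), this holds because coupled steps are not adjacent. For (3), a repeated pair would give two couples $\{e,f\}$ and $\{e+1,f+1\}$, whose union contradicts Lemma 3.

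**Lemma 5.** *There is a weighting of $T_1$ in which every $s_e$ is zero and every tie is planned.*

*Proof.* Fix the attachment points of the relays. Let $\mu_\kappa$ be the distance of $u_\kappa$ from the inner end of its ray, and let $\ell(x)$ be the pendant length of a relay $x$. For $e\in\kappa$, the equation $s_e=0$ reads
$$\ell(x_{e+1})-\ell(x_e)=\pm2\mu_\kappa+\text{constant}, \tag{5}$$
with a plus sign for the entering step and a minus sign for the leaving step. These equations are consistent around each cycle, by (4) and because the forms are balanced.

The following parameters remain free:

- each $\mu_\kappa$, in a small interval;
- the pendant length of each terminal and each witness;
- one relay length per cycle, taken large enough to make the others positive.

All distances are affine in these parameters. Choose them generically with respect to the differences of distances. Then every tie $d(a,b)=d(a',b')$ holds identically in the parameters.

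Put the relays of each cycle in one class, and every other leaf in a class of its own. The pendant edges of any one class can be lengthened together. So we can name the leaves of a tie such that $a,a'$ share a class, $b,b'$ share a class, and $a\ne a'$. In particular $a,a'$ are relays of one cycle.

Let $I$ be the arc of steps leading from $a$ to $a'$. By (5), $\mu_\kappa$ occurs in $\ell(a')-\ell(a)$ exactly when $I$ *cuts* $\kappa$, that is, contains exactly one of its steps.

*Case 1: $b,b'$ are not relays of this cycle.* For a couple $\kappa$ of this cycle, $\mu_\kappa$ enters $d(a',b')-d(a,b)$ only through $\ell(a')-\ell(a)$, unless $b=b'=z_\kappa$. The arc $I$ has two boundaries, so by Lemma 3 it cuts some couple. Hence it cuts exactly one couple $\kappa=\{e,f\}$, and $b=b'=z_\kappa$.

Say $e\in I$. Then Lemma 3 applies to $I\setminus\{e\}$. This set is not a couple, since three consecutive steps contain no couple. So it is empty or the complement of $\kappa$. Thus $\{a,a'\}$ is $\{x_e,x_{e+1}\}$ or $\{x_f,x_{f+1}\}$, and the tie is of type (2).

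*Case 2: $b,b'$ are relays of this cycle.* Let $I'$ be the arc from $b$ to $b'$, empty if $b=b'$, and put $\chi=\mathbf 1_I+\mathbf 1_{I'}$. Since the coefficient of each $\mu_\kappa$ vanishes, $\chi$ is constant on each couple.

Going around the cycle, $\chi$ jumps up at $a,b$ and down at $a',b'$. It is not constant, because $\{a,b\}\ne\{a',b'\}$. The set where $\chi$ is largest is therefore a nonempty proper union of couples with at most four boundaries. By Lemma 3 it is a couple $\{e,f\}$ or its complement.

Its boundaries are at $x_e,x_{e+1},x_f,x_{f+1}$, so these are the four leaves of the tie. The jumps at $x_e$ and $x_f$ have the same sign, so the tie is of type (3). □

It remains to make every internal edge appear in the midpath tree.

**Lemma 6.** *The weighted tree of Lemma 5 has a weighted decoration $T$ in which every tie is planned and every internal edge contains, in its interior, the midpoint of two leaves.*

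*Proof.* Choose $\delta>0$ such that all edges are longer than $5\delta$ and no midpoint of two leaves has distance in $(0,2\delta]$ from a vertex. For each internal vertex $v$ and each edge at $v$, attach two *markers* to that edge, at distances $\delta$ and $2\delta$ from $v$. Give the markers generic pendant lengths in $(1,1+\delta/2)$.

The midpoint of two markers is within $\delta/4$ of the midpoint of their attachment points. So an edge of $T$ between two marker attachments contains a midpoint. Any other internal edge runs from an old vertex $v$ to distance $\delta$ from $v$. It contains the midpoint of the marker at distance $2\delta$ in the same direction and a marker at distance $\delta$ in another direction.

By genericity, a new tie has the form $d(z,a)=d(z,a')$, where $z$ is a marker and $a,a'$ are old leaves. The path from $z$ then meets the path from $a$ to $a'$ at its midpoint. By the choice of $\delta$, this is not a marker attachment, so it is a vertex of $T_1$. Some old leaf is therefore equidistant from $a$ and $a'$. By Lemma 5, $\{a,a'\}=\{x_e,x_{e+1}\}$ for some step $e$, and the vertex is the gate of its couple. So the tie is of type (2). □

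## 4 Universality of Triangle and Total Ordinal Clustering

**Theorem 1.** *Let $B$ be a tree with leaf set $X$, and let $F_1,\dots,F_m$ be nonzero balanced forms. Put $L=|X|+\sum\|F_i\|$ and*
$$\Omega=\{h\in\mathcal H(B):F_i(h)>0\text{ for all }i\}.$$
*In time polynomial in $L$ one can construct a total order $\tau$ without ties, on $O(L)$ points, whose midpath tree $T$ is a decoration of $B$. For both $\sigma=\tau$ and $\sigma=\Delta(\tau)$ there is a homeomorphism*
$$\mathcal R(\sigma)\cong\Omega\times\mathbb R^{E(T)}$$
*whose first coordinate is the vector $h$ of hidden edge weights.*

*Proof.* Let $T$ be the tree of Lemma 6, with weights $w_0$. It has $O(L)$ leaves and can be computed in polynomial time by Section 2.4. Sort the pairs of leaves by distance, and break each planned ties in the direction that makes the left side of (2) or (3) positive. No pair occurs in two ties, so this defines a total order $\tau$, even when $\Omega$ is empty.

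If the midpoint of two leaves lies inside an edge of $T$, their bisector under $\tau$ is the split of that edge. Otherwise the leaves are $x_e,x_{e+1}$ and the midpoint is a gate. Then $\tau$ puts the whole witness branch on the side of $x_{e+1}$, so the bisector is the split of the edge leaving the gate toward $x_e$. By Lemma 6 every internal split of $T$ occurs. Hence $T$ is the midpath tree.

Since $\mathcal R(\tau)\subseteq\mathcal R(\Delta(\tau))$, Lemmas 7 and 8 below show that both spaces project onto $\Omega$. Lemma 9 then gives the homeomorphism. □

**Lemma 7.** *Every realization of $\Delta(\tau)$ has the form $(h,w)$ with $h\in\Omega$.*

*Proof.* By Lemma 1 it is a weighted expansion of $T$. The two distances in (2) share an endpoint, so $\Delta(\tau)$ forces every $s_e$ to be positive. Now apply (4). □

**Lemma 8.** *For every $h\in\Omega$, some $(h,w)$ realizes $\tau$.*

*Proof.* Consider $(\varepsilon h,w_0)$ for small $\varepsilon>0$. Each $s_e$ is a fixed multiple of $\varepsilon$, and around the cycle of $F_i$ these numbers add up to $\varepsilon F_i(h)>0$.

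Changing relay lengths redistributes this sum arbitrarily among the steps of the cycle. So changes of size $O(\varepsilon)$ make all the $s_e$ in each cycle equal, and hence positive. By (2) and (3), every planned tie is now broken as $\tau$ requires.

All other comparisons of $\tau$ hold strictly at $(0,w_0)$. For small $\varepsilon$ they persist, and the weights stay positive. Finally, multiply all weights by $1/\varepsilon$. □

**Lemma 9.** *If the projection $(h,w)\mapsto h$ maps $\mathcal R(\sigma)$ onto $\Omega$, then $\mathcal R(\sigma)\cong\Omega\times\mathbb R^{E(T)}$ by a homeomorphism preserving $h$.*

*Proof.* Within $\mathcal H(T)\times\mathbb R^{E(T)}$, the space $\mathcal R(\sigma)$ is defined by finitely many linear inequalities $\lambda_j(h,w)>0$, including positivity of $w$. A vector $w$ that works for $h$ works for all nearby $h$, and the admissible $w$ form a convex set. A partition of unity therefore gives a continuous admissible choice $w(h)$ on $\Omega$. Put
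$$g(h,y)=\max\Big(0,\ \max_j\frac{-\lambda_j(0,y)}{\lambda_j(h,w(h))}\Big).$$
This function is continuous and positively homogeneous in $y$. The point $(h,w(h)+y)$ is a realization exactly when $g(h,y)<1$. On each fibre use the map $y\mapsto y/(1-g(h,y))$, whose inverse is $y\mapsto y/(1+g(h,y))$. □

## 5 Ordinal Clustering with Vertices of Degree Four

If the midpath tree has maximum degree three, it has no proper expansion. The realization space is then convex, and a linear program decides whether it is empty. We now show that a vertex of degree four can act as a Boolean variable.

Let $v_i$ be such a vertex, with leaves $P,Q,R,S$ in its four branches. Let $\alpha_i,\beta_i,\gamma_i$ be the weights of the hidden edges at $v_i$ of types $PQ|RS$, $PR|QS$ and $PS|QR$. At most one of them is nonzero. By (1) we have balanced forms
$$Y_i^+=[PS|QR]-[PQ|RS]=2(\alpha_i-\gamma_i),$$
$$Y_i^-=[PS|QR]-[PR|QS]=2(\beta_i-\gamma_i).$$

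Let $\varphi$ be a CNF formula in variables $\xi_1,\dots,\xi_k$, whose clauses are nonempty and mention no variable twice. Say that $y\in\mathbb R^k$ satisfies $\xi_i$ if $y_i>0$, and satisfies $\neg\xi_i$ if $y_i<0$. Let $W(\varphi)$ be the set of vectors that satisfy some literal of every clause.

**Lemma 10.** *From $\varphi$ one can compute in polynomial time a total order $\tau$, with midpath tree of maximum degree four, such that $\mathcal R(\tau)$ and $\mathcal R(\Delta(\tau))$ are homotopy equivalent to $W(\varphi)$.*

*Proof.* Let $B$ have exactly $k$ internal vertices, all of degree four. For each clause, take the sum of $Y_i^+$ over its literals $\xi_i$ and of $Y_i^-$ over its literals $\neg\xi_i$. Apply Theorem 1 to these forms.

Shrinking all $\gamma_i$ to zero decreases none of the forms. So $\Omega$ deformation retracts onto its subset where all $\gamma_i$ vanish. The coordinates $y_i=\alpha_i-\beta_i$ identify this subset with $W(\varphi)$. □

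It is known that solution sets of formulas can have arbitrary topology; see Schnider and Weber [9]. We include the short argument needed for $W(\varphi)$.

**Theorem 2.** *For every nonempty finite simplicial complex $\Gamma$ one can compute a total order $\tau$, with midpath tree of maximum degree four, such that $\mathcal R(\tau)$ and $\mathcal R(\Delta(\tau))$ are homotopy equivalent to $\Gamma$.*

*Proof.* Regard $\Gamma$ as a subcomplex of the standard simplex in $\mathbb R^k$. Take the clause $\xi_1\vee\dots\vee\xi_k$ and, for each minimal nonface $A$, the clause $\bigvee_{i\in A}\neg\xi_i$. Then
$$W(\varphi)=\{y:\ \max_i y_i>0\text{ and }\{i:y_i\ge0\}\text{ is a face of }\Gamma\}.$$
Let $r:W(\varphi)\to\Gamma$ take the positive part of $y$ and normalize its sum to one. Let $s:\Gamma\to W(\varphi)$ subtract $1/(2k)$ from every coordinate.

The segment from $p$ to $r(s(p))$ stays in the face supporting $p$. Along the segment from $y$ to $s(r(y))$, negative coordinates of $y$ stay negative and a largest coordinate of $y$ stays positive. So this segment stays in $W(\varphi)$. Hence $r$ and $s$ are homotopy inverses, and Lemma 10 applies. □

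**Theorem 3.** *For total orders, and also for triangle orders, whose midpath tree has maximum degree four:*

1. *deciding whether $\mathcal R(\sigma)$ is nonempty is NP-complete;*
2. *deciding whether $\mathcal R(\sigma)$ is connected is PSPACE-complete;*
3. *whether $\mathcal R(\sigma)$ is simply connected is undecidable.*

*Proof.* For the first part, $W(\varphi)$ is nonempty exactly when $\varphi$ is satisfiable. Membership in NP follows by guessing a tree and solving a linear program.

For the second part, let $G(\varphi)$ be the graph on the satisfying assignments in which two are adjacent when they differ in one variable. Gopalan, Kolaitis, Maneva and Papadimitriou [10] proved that connectivity of $G(\varphi)$ is PSPACE-complete for 3-CNF formulas.

For $y\in W(\varphi)$, the assignments that agree with the nonzero signs of $y$ form a subcube of $G(\varphi)$. Sending $y$ to the component containing this subcube gives a locally constant map onto the set of components. Conversely, $y$ is joined within $W(\varphi)$ to the open orthant of each assignment in its subcube. The orthants of adjacent satisfying assignments are joined through their common facet, because every clause is satisfied by a variable on which they agree. Thus $W(\varphi)$ and $G(\varphi)$ have equally many components, which proves hardness.

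For membership, let $C_t$ be the set of realizations on a tree $t$ or on its contractions. These finitely many sets are convex and closed in $\mathcal R(\sigma)$, and a linear program tests whether two of them meet. So it suffices to test connectivity of the intersection graph of the nonempty $C_t$. This takes polynomial space by Savitch's theorem.

For the third part, apply Theorem 2 to a triangulated presentation complex of a finitely presented group. Triviality of such a group is undecidable [11]. □

The reduction in [1] restricts the trees induced on a set of points to those displaying given quartets. By adding vertices of degree four to a star, we can prescribe the induced trees freely.

**Theorem 4.** *Let $\mathcal F$ be a nonempty family of trees on $X$ that is closed under expansion. There is a total order $\tau$ on a superset of $X$ whose realizations induce on $X$ exactly the trees in $\mathcal F$. The same holds for $\Delta(\tau)$.*

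*Proof.* Form $B$ from the star on $X$ by joining, at an interior point of one edge, a tree with one vertex $v_t$ of degree four for each $t\in\mathcal F$. For a quartet $q=PQ|RS$ on $X$, put
$$G_q=[PR|QS]+[PS|QR]-2[PQ|RS].$$
By (1), this balanced form is positive exactly when $q$ is displayed. Apply Theorem 1 to the form $\sum_tY_t^+$ and to the forms $Y_t^-+G_q$, for all $t\in\mathcal F$ and all $q$ displayed by $t$.

If all these forms are positive, then some $\alpha_t$ is positive. For this $t$ we have $Y_t^-=0$, so the induced tree displays every quartet displayed by $t$. It is therefore an expansion of $t$ [8], and belongs to $\mathcal F$.

Conversely, given $t\in\mathcal F$, expand the star into $t$, put $\alpha_t=1$, and make $\beta_{t'}$ large for every $t'\ne t$. Then all the forms are positive. □

## 6 The Number of Components

A vertex of degree $k$ has $(2k-5)!!$ binary expansions. The number of components obeys a smaller bound, and Theorem 1 shows that orders attain it.

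**Theorem 5.** *If a total or triangle order $\sigma$ has midpath tree $T$, then $\mathcal R(\sigma)$ has at most*
$$\prod_{v\text{ internal in }T}(\deg v-2)!$$
*components. For every tree $B$, equality holds for some total order, and for its triangle order, whose midpath tree is a decoration of $B$.*

Related counts have appeared before. Fahey, Hoşten, Krieger and Timpe [12] used caterpillars to obtain $(n-1)!$ least-squares projections onto ultrametrics on $n$ points, and conjectured that this is the maximum. Our extremal example also uses caterpillars. The case of degree four is close to the colorful simplicial depth bound of Adiprasito et al. [13], and the half-space theorem of Adiprasito and Björner [14] may give another route to the upper bound. The use of logarithms of complex varieties and of torus cycles comes from the theory of amoebas [15].

We use two classical theorems.

- **Oka–Weil** [16, Section 5.2]. On a Stein manifold, a function holomorphic near a compact holomorphically convex set is a uniform limit on that set of globally holomorphic functions.
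- **Arnold** [17]. The space of $n$ distinct labelled points in $\mathbb C$ has Poincaré polynomial $\prod_{j=1}^{n-1}(1+jt)$.

For a finite set $A$ with $|A|\ge2$, let $\mathcal U_A$ be the set of *ultrametrics* on $A$. These are the real functions $y$ on pairs with $y(a,c)\le\max(y(a,b),y(b,c))$ for distinct $a,b,c$. Negative values are allowed. Equivalently, $y(a,b)$ is the height of the least common ancestor of $a,b$ in a rooted tree whose heights increase toward the root. If $|A|=2$, then $\mathcal U_A=\mathbb R$.

*Proof of Theorem 5.* We begin with equality. At each vertex of $B$ of degree $k\ge4$, choose leaves $R,S,P_1,\dots,P_{k-2}$, one in each branch. For $i<j$ take the balanced form
$$2[P_iP_j|RS]-[P_iR|P_jS]-[P_iS|P_jR].$$
By (1), it is positive exactly when $P_i$ and $P_j$ leave the path from $R$ to $S$ at different vertices. So all these forms are positive exactly when the vertex is expanded into one of the $(k-2)!$ binary caterpillars with ends $R,S$. Each choice of caterpillars gives an orthant that is open in $\mathcal H(B)$, and $\Omega$ is the disjoint union of these orthants. Theorem 1 gives the required order.

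For the upper bound, root $T$ at a leaf $\rho$, and let $A_v$ be the set of children of an internal vertex $v$. In a weighted expansion, let the height of a point be minus its distance from $\rho$. Record the height $y_x$ of each leaf $x\ne\rho$. For distinct $a,b\in A_v$, record the height $y_v(a,b)$ at which their branches meet. This gives a point of
$$\mathcal U=\prod_v\mathcal U_{A_v}\times\prod_{x\ne\rho}\mathbb R.$$

A point of $\mathcal U$ arises in this way exactly when two conditions hold. The coordinates belonging to the neighbour of $\rho$ must be negative. Every coordinate belonging to a child $a$ of $v$ must be less than $y_v(a,b)$ for all $b\ne a$. These are linear inequalities.

The distances are linear too:
$$d(\rho,x)=-y_x,\qquad d(x,x')=2y_v(a,b)-y_x-y_{x'},$$
where $x,x'$ descend from distinct children $a,b$ of $v$. By Lemma 1, $\mathcal R(\sigma)$ is therefore a continuous image of $K\cap\mathcal U$ for a convex set $K$. Since $|A_v|=\deg v-1$, the next lemma finishes the proof. □

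**Lemma 11.** *A convex set $K$ meets $\mathcal U=\mathcal U_{A_1}\times\dots\times\mathcal U_{A_s}$ in at most $M=\prod_l(|A_l|-1)!$ components.*

*Proof.* Let $p_1,\dots,p_m$ lie in different components, and let $K_0$ be their convex hull. The set $K_0\cap\mathcal U$ is a finite union of polytopes, so it is covered by disjoint open sets $V_1,\dots,V_m$ with $p_i\in V_i$. By compactness there are $r>0$ and a rational polytope $\Pi$, containing $K_0$ in its interior, such that every point of $\Pi$ within distance $r$ of $\mathcal U$ lies in $\bigcup V_i$. Move each $p_i$ slightly within $\mathcal U\cap V_i\cap\operatorname{int}\Pi$ so that its rooted trees are binary, with strictly increasing heights.

*A complex manifold.* For each $A_l$, consider the configurations $(z_a)_{a\in A_l}$ of distinct complex numbers with one specified coordinate equal to zero. Let $Z$ be the product of these spaces, of complex dimension $D=\sum_l(|A_l|-1)$. The differences $z_a-z_b$ embed $Z$ as a closed submanifold of a power of $\mathbb C^*$, so $Z$ is Stein. Arnold's theorem and the Künneth formula give $\dim H_D(Z;\mathbb C)=M$.

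For $\lambda>0$, define a map $\Lambda$ on $Z$ with coordinates $\lambda^{-1}\log|z_a-z_b|$, where $a,b$ belong to the same factor $A_l$. Let $u(a,b)$ be the minimum, over chains from $a$ to $b$ in $A_l$, of the largest distance between consecutive points of the chain. Then $u$ is an ultrametric, as is $\lambda^{-1}\log u$, and
$$u(a,b)\le|z_a-z_b|\le|A_l|\,u(a,b).$$
So for large $\lambda$, all of $\Lambda(Z)$ lies within distance $r$ of $\mathcal U$.

*One torus for each point.* Fix $i$ and consider the binary trees of $p_i$. Order each $A_l$, and represent each node by the least leaf below it. For an internal node $\nu$, put $\zeta_\nu=z_a-z_b$, where $a,b$ represent its children.

By induction up the tree, for any leaves $a,b$ with least common ancestor $\nu$, the difference $z_a-z_b$ is $\pm\zeta_\nu$ plus a signed sum of $\zeta_{\nu'}$ with $\nu'$ strictly below $\nu$. In particular, the $D$ functions $\zeta_\nu$ are linear coordinates. Put
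$$\Theta_i=\{|\zeta_\nu|=e^{\lambda\cdot\mathrm{height}(\nu)}\text{ for all }\nu\},\qquad
\omega_i=\bigwedge_\nu\frac{d\zeta_\nu}{2\pi\sqrt{-1}\,\zeta_\nu}.$$
On $\Theta_i$ the term $\pm\zeta_\nu$ dominates the lower terms as $\lambda\to\infty$. Hence, for large $\lambda$, the torus $\Theta_i$ lies in $Z$ and $\Lambda(\Theta_i)\subseteq V_i\cap\Pi$. The form $\omega_i$ is holomorphic on $Z$, and $\int_{\Theta_i}\omega_i=1$ for a suitable orientation. Fix a $\lambda$ large enough for all of these requirements.

*Independence of the tori.* The set $C=\Lambda^{-1}(\Pi)$ is compact. As $\Pi$ is rational, $C$ is defined by inequalities $|f|\le\text{constant}$, where each $f$ is a product of integer powers of differences $z_a-z_b$. These functions are holomorphic on $Z$, so $C$ is holomorphically convex.

The disjoint open sets $\Lambda^{-1}(V_i)$ cover $C$. The function equal to one on the $i$th set and zero on the others is holomorphic near $C$. By Oka–Weil, it can be approximated uniformly on $C$ by a function $g_i$ holomorphic on $Z$. For close enough approximations, the matrix
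$$\Big(\int_{\Theta_j}g_i\,\omega_i\Big)_{i,j}$$
is close to the identity, and hence invertible.

Holomorphic forms of top degree are closed. So the classes of $\Theta_1,\dots,\Theta_m$ are linearly independent in $H_D(Z;\mathbb C)$, and $m\le M$. □

## 7 Conclusion and Future Work

The midpath tree conjecture would have made every nonempty realization space contractible. In fact every finite homotopy type occurs as soon as the midpath tree has vertices of degree four. In our constructions, learning the whole total order gives no more information about the hidden edge weights than learning its triangle order.

Two quantitative questions remain. With $k$ vertices of degree four and none of larger degree, realizability can be decided by $3^k$ linear programs, while there are at most $2^k$ components. Can it be decided in time $2^k$ times a polynomial? Also, Theorems 1 and 5 place the largest number of components for an order on $n$ points between $2^{\Omega(n)}$ and $(n-2)!$. We have not determined its rate of growth.

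## References

[1] R. Shah and M. Farach-Colton, *On the complexity of ordinal clustering*, J. Classification 23, 2006.

[2] S. Kannan and T. Warnow, *Tree reconstruction from partial orders*, SIAM J. Comput. 24, 1995.

[3] P. Kearney, R. Hayward and H. Meijer, *Evolutionary trees and ordinal assertions*, Algorithmica 25, 1999.

[4] R. Shah and M. Farach-Colton, *On the midpath tree conjecture: a counter-example*, Proc. SODA, 2001.

[5] E. Babson, *Reconstructing metric trees from order information on triples is NP complete*, arXiv:math/0603116.

[6] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, Lecture Notes in Math. 1346, 1988.

[7] M. Sanderson, M. McMahon, A. Stamatakis, D. Zwickl and M. Steel, *Impacts of terraces on phylogenetic inference*, arXiv:1410.8071.

[8] C. Semple and M. Steel, *Phylogenetics*, Oxford University Press, 2003.

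[9] P. Schnider and S. Weber, *A topological version of Schaefer's dichotomy theorem*, Proc. SoCG, 2024.

[10] P. Gopalan, P. Kolaitis, E. Maneva and C. Papadimitriou, *The connectivity of Boolean satisfiability: computational and structural dichotomies*, SIAM J. Comput. 38, 2009.

[11] M. O. Rabin, *Recursive unsolvability of group theoretic problems*, Ann. of Math. 67, 1958.

[12] C. Fahey, S. Hoşten, N. Krieger and L. Timpe, *Least squares methods for equidistant tree reconstruction*, arXiv:0808.3979.

[13] K. Adiprasito, P. Brinkmann, A. Padrol, P. Paták, Z. Patáková and R. Sanyal, *Colorful simplicial depth, Minkowski sums, and generalized Gale transforms*, arXiv:1607.00347.

[14] K. Adiprasito and A. Björner, *Morse theory and Lefschetz properties on smooth tropical varieties*, arXiv:1401.7301, version of December 2026.

[15] G. Mikhalkin, *Amoebas of algebraic varieties and tropical geometry*, arXiv:math/0403015.

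[16] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[17] V. I. Arnold, *The cohomology ring of the colored braid group*, Math. Notes 5, 1969.
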